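\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{Random projections, one row at a time:\\
A short proof of the surrogate expression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketching replaces a large matrix by a few random combinations of its rows.
The information lost is described by the projection onto the orthogonal
complement of those combinations. Derezi\'nski, Liang, Liao and Mahoney proved
that, when the sketch size is a fixed fraction of the stable rank $r$, the
expectation of this projection equals a ridge resolvent of the data up to a
factor $1\pm O(1/\sqrt r)$. We give a short elementary proof of their theorem
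in its general Hanson--Wright form. We reveal the rows in order, restrict the
resolvent to the subspace orthogonal to the rows seen so far, and adjust its
parameter so that the trace stays fixed. This process starts at the resolvent
and ends at the projection, and the leading term of each increment has mean
zero. The proof needs two matrix identities and a moment bound for a single
row, and it gives explicit constants.
\end{abstract}

\section{Introduction}

Randomized algorithms for low-rank approximation, linear systems and convex
optimization often begin by compressing their input. Given an $m\times n$
matrix $A$, they draw a $k\times m$ random matrix $S$ and work with the
\emph{sketch} $SA$. The sketch does not see the part of a vector that lies in
its kernel. This part is extracted by the orthogonal projection onto
$\ker(SA)$:
\[
\textbf{(residual projection)}\qquad P_\perp:=I-(SA)^\dagger SA,
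\]
where $\dagger$ is the Moore--Penrose pseudoinverse. The matrix $\E[P_\perp]$
determines the mean squared error of sketched low-rank approximation and the
mean trajectory of sketch-and-project solvers \cite{DLLM,DR}. Since $P_\perp$
is a nonlinear function of all the rows of $S$, its expectation is hard to
compute directly.

\subsection{Main result}

Derezi\'nski, Liang, Liao and Mahoney \cite{DLLM} approximate $\E[P_\perp]$ by
the \emph{surrogate expression}
\begin{equation}\label{eq:surrogate}
\bar P_\perp:=(I+\gamma A^\top A)^{-1},
\qquad\text{where $\gamma>0$ solves }\ \tr\bar P_\perp=n-k .
\end{equation}
We give a new proof of their guarantee. Here $\preceq$ is the positive
semi-definite (p.s.d.) order, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral
and Frobenius norms.

\begin{theorem}[{\cite[Theorem 1]{DLLM}}]\label{t:main}
Suppose that $A$ has stable rank $r=\|A\|_F^2/\|A\|^2$, that $\rho=r/k>1$, and
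that the entries of $S$ are i.i.d., centered and sub-gaussian, with positive
variance. Then
\[
(1-\epsilon)\bar P_\perp\preceq\E[P_\perp]\preceq(1+\epsilon)\bar P_\perp,
\qquad \epsilon=O(1/\sqrt r),
\]
where the implied constant depends only on $\rho$ and on the sub-gaussian norm
of a standardized entry.
\end{theorem}

We also prove their more general theorem, in which the entries of a row may be
dependent (Theorem~\ref{t:tech} below). The complete argument is in
Appendix~\ref{a:proof}. It connects $\bar P_\perp$ to $P_\perp$ by a sequence
of matrices that all have trace $n-k$, and this removes the three main
difficulties of the original proof.
\begin{enumerate}
\item \emph{No leave-one-out expansion.} The original proof expands the
projection using a rank-one update of the pseudoinverse, and then estimates
four error terms, some of them unbounded and non-symmetric. Our interpolating
matrices are symmetric and lie between $0$ and $I$, so a row with a small
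denominator is handled by a trivial bound.
\item \emph{No concentration for functions of many rows.} The original proof
controls the fluctuations of a trace of the projection with Burkholder's
inequality. We only estimate moments of quadratic forms in one row.
\item \emph{No self-consistent equation.} The original proof solves a
self-bounding inequality to show that the mean of that trace is close to
$k/\gamma$. For us, the equation defining $\gamma$ holds exactly at every step,
by construction.
\end{enumerate}

\subsection{Low-rank approximation and implicit regularization}

By \eqref{eq:surrogate}, $\gamma\tr(A^\top A\bar P_\perp)=\tr(I-\bar P_\perp)=k$.
As observed in \cite[Corollary 1]{DLLM}, Theorem~\ref{t:main} therefore puts the
low-rank approximation error $\E\|AP_\perp\|_F^2$ within a factor
$1\pm\epsilon$ of $k/\gamma$.

The surrogate also describes the minimum norm solution $\hat v$ of the sketched
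system $SA\hat v=SAv$, whose error is $v-\hat v=P_\perp v$. Our proof shows, with
almost no extra work, that this description is accurate for an individual sketch
as well as on average (Appendix~\ref{a:single}).

\begin{corollary}\label{c:single}
In the setting of Theorem~\ref{t:main}, every fixed unit vector $v$ satisfies
\[
\E\,\Big|\,\|v-\hat v\|^2-v^\top\bar P_\perp v\,\Big|=O(1/\sqrt r).
\]
\end{corollary}

\subsection{Related work}

Derezi\'nski and Rebrova \cite[Theorem 3.8]{DR} develop the rank-one expansion
of \cite{DLLM} further and obtain multiplicative bounds for $\E[I-P_\perp]$.
These are finer than Theorem~\ref{t:main} in the directions of small singular
values. Their surrogate is defined through the expected approximation error,
and they require $r$ to exceed constant multiples of $k$ and of the logarithm
of the condition number. LeJeune et al.\ \cite{LPJBT} derive asymptotic versions
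of \eqref{eq:surrogate} from known limit theorems for sample covariance
resolvents. Misiakiewicz and Saeed \cite{MS} obtain non-asymptotic equivalents
for ridge resolvents by leave-one-out analysis and martingale concentration.

The closest work in method is that of Cheng and Montanari
\cite[Section 7]{CM}. They add samples to a ridge resolvent one at a time and
move a scalar parameter so that the resolvent is nearly a martingale. We borrow
this interpolation idea. A continuous-time relative is the method of random
characteristics of von Soosten and Warzel \cite{vSW}. We also borrow the device
of moving a parameter after each rank-one update so as to hold the trace of a
resolvent fixed. It comes from the barrier method of Batson, Spielman and
Srivastava \cite{BSS}, in the form used by Srivastava and Vershynin \cite{SV} to
bound extreme eigenvalues.

Our contribution is to combine these two ideas for resolvents restricted to a
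shrinking subspace. In \cite{CM} the parameter is chosen before the next sample
is seen, in order to cancel the drift. We choose it afterwards, in order to
preserve the trace. This choice also cancels the drift to leading order, and it
makes the parameter reach exactly zero after $k$ linearly independent rows.

\section{Row-by-row analysis of the residual projection}

We now state the general theorem and explain the idea of its proof. The
hypothesis on the rows is the one used in the corrected arXiv version of
\cite{DLLM}.

\begin{definition}\label{d:hw}
A random vector $z\in\R^m$ has the Hanson--Wright property with constant $K$
if, for all nonzero $B\in\R^{m\times m}$ and all $t\ge0$,
\[
\Pr\big\{|z^\top Bz-\tr B|\ge t\big\}\le
2\exp\Big(-\min\Big\{\frac{t^2}{K^4\|B\|_F^2},\frac{t}{K^2\|B\|}\Big\}\Big).
\]
\end{definition}

\begin{theorem}\label{t:tech}
Let $A\in\R^{m\times n}$ be nonzero, $\Sigma=A^\top A$ and
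$r=\tr\Sigma/\|\Sigma\|$, and let $k\ge1$ satisfy $\rho=r/k>1$. Suppose that
$Z\in\R^{k\times m}$ has independent rows $z_j^\top$, each with
$\E[z_jz_j^\top]=I$ and with the Hanson--Wright property with constant $K$. Put
$L=\max\{1,3K^2\}$. Then $P_\perp=I-(ZA)^\dagger ZA$ and the surrogate
\eqref{eq:surrogate} satisfy
\[
(1-\epsilon)\bar P_\perp\preceq\E[P_\perp]\preceq(1+\epsilon)\bar P_\perp,
\qquad
\epsilon=\frac{31L^3\rho^3}{(\rho-1)^4}\cdot\frac1{\sqrt r}.
\]
\end{theorem}

The case $A=\Sigma^{1/2}$ gives \cite[Theorem 2]{DLLM}. We do not need the rows
to be centered or identically distributed.

The following informal calculation motivates the proof. For a subspace $V$,
restrict the quadratic form $I+t\Sigma$ to $V$ and invert it there. Choose
$t\ge0$ so that the inverse has trace $n-k$, and call the result $F(V)$. For
$V=\R^n$ we get $t=\gamma$ and $F(V)=\bar P_\perp$. For $\dim V=n-k$ we get
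$t=0$, and $F(V)$ is the orthogonal projection onto $V$.

Now intersect $V$ with $x^\perp$, where $x^\top$ is a new row of $ZA$, and write
$F=F(V)$. At fixed $t$, this subtracts $Fxx^\top F/x^\top Fx$ from $F$. Lowering
$t$ then adds, to first order, a multiple of $H=F\Sigma F$. The multiple is
determined by the trace, so
\begin{equation}\label{eq:informal}
F(V\cap x^\perp)-F\ \approx\ \frac1{x^\top Fx}
\Big(\|Fx\|^2\frac{H}{\tr H}-Fxx^\top F\Big).
\end{equation}
Since $\E[Fxx^\top F]=H$, the matrix in parentheses has mean exactly zero.

\subsection{Proof sketch of Theorem~\ref{t:tech}}

Appendix~\ref{a:proof} turns this calculation into a proof in three steps.

\paragraph{Step 1.} We bound the error in \eqref{eq:informal}. This is
deterministic linear algebra (Lemma~\ref{l:update}).

\paragraph{Step 2.} The denominator in \eqref{eq:informal} has mean of order
$r$ and fluctuations of order $\sqrt r$. Replacing it by its mean shows that one
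row changes the expectation of $F$ by $O(r^{-3/2})$ (Lemma~\ref{l:drift}).

\paragraph{Step 3.} Adding up the $k<r$ rows gives a total change of
$O(r^{-1/2})$.

\subsection{Proof of Theorem~\ref{t:main}}\label{s:reduction}

Rescaling $S$ does not change $P_\perp$, so assume that its entries have
variance one. By \cite[Theorem 1.1]{RV}, a vector with independent, centered,
unit-variance entries of sub-gaussian norm at most $\kappa$ has the
Hanson--Wright property with constant $C\kappa$, where $C$ is absolute. Apply
Theorem~\ref{t:tech} with $Z=S$. \qed

\section{Conclusions}

For a sketch of full rank, the surrogate and the residual projection are two
values of the same function of a subspace. Intersecting the subspace with one
random hyperplane nearly preserves this function in expectation, and the
theorem of \cite{DLLM} follows by summation. The argument relies on $k<r$, and
it does not address the conjecture made there about larger sketches.

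\appendix

\section{Proof of Theorem~\ref{t:tech}}\label{a:proof}

Rescaling $A$ changes none of $P_\perp$, $\bar P_\perp$ and $r$, so let
$\|\Sigma\|=1$ and $\tr\Sigma=r$. Put $a=(r-k)^2/r$, which is of order $r$ for
fixed $\rho$. The main task is to show that
\begin{equation}\label{eq:goal}
\|\E[P_\perp]-\bar P_\perp\|\le 31L^3k\,a^{-3/2}.
\end{equation}
Two matrices between $0$ and $I$ differ by at most $1$ in norm, and
$31>6^{3/2}$. We may therefore assume $a\ge6$.

We use the Hanson--Wright property of a row $z$ only through the bound
\begin{equation}\label{eq:moment}
\|z^\top Bz-\tr B\|_{L^3}\le L\|B\|_F .
\end{equation}
To check it, let $Y=|z^\top Bz-\tr B|/(K^2\|B\|_F)$. Since $\|B\|\le\|B\|_F$, we
have $\Pr\{Y\ge u\}\le2e^{-u}$ for $u\ge1$, and so
$\E Y^3\le1+\int_0^\infty6u^2e^{-u}\,du=13<3^3$.

\paragraph{The interpolating matrices.}
For $t\ge0$ and a subspace $V\subseteq\R^n$ with orthonormal basis matrix $U$,
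let
\[
R_V(t)=U(I+tU^\top\Sigma U)^{-1}U^\top .
\]
Equivalently, $R_V(t)b$ is the unique $u\in V$ with $(I+t\Sigma)u-b\perp V$.
The matrix $R_V(t)$ lies between $0$ and $I$ and is non-increasing in $t$.
Writing $R=R_V(t)$, we have two standard identities:
\begin{align}
R_V(t')-R&=(t-t')\,R\,\Sigma\,R_V(t'),\label{eq:resolvent}\\
R_{V\cap x^\perp}(t)&=R-\frac{Rxx^\top R}{x^\top Rx}
\qquad\text{if }x^\top Rx>0.\label{eq:schur}
\end{align}
The first is the resolvent identity for $U^\top\Sigma U$. For the second, the
right side maps $b$ to $u=R(b-\alpha x)$ with $\alpha=x^\top Rb/x^\top Rx$. This
$u$ lies in $V\cap x^\perp$, and $(I+t\Sigma)u-b\in V^\perp+\R x$, as required.

Suppose that $\dim V\ge n-k$. As $t$ goes from $0$ to $\infty$, the trace of
$R_V(t)$ decreases continuously and strictly from $\dim V$ to
$\dim(V\cap\ker\Sigma)\le n-r<n-k$. Hence we can define
\[
F(V)=R_V(t)\qquad\text{for the unique $t\ge0$ with }\tr R_V(t)=n-k .
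\]
Then $F(\R^n)=\bar P_\perp$, and $F(V)$ is the orthogonal projection onto $V$
when $\dim V=n-k$. Every $F=F(V)$ satisfies
\begin{equation}\label{eq:lower}
\tr(\Sigma F)\ge r-\tr(I-F)=r-k\ge a,
\qquad
\tr(F\Sigma F)\ge\frac{(\tr\Sigma F)^2}{\tr\Sigma}\ge a,
\end{equation}
where the second chain uses the Cauchy--Schwarz inequality.

In the next two lemmas, fix a subspace $V$ with $\dim V>n-k$ and a unit vector
$v\in\R^n$. For $x\in\R^n$, write
\[
F=F(V),\qquad F'=F(V\cap x^\perp),\qquad \Delta=v^\top(F'-F)v,\qquad
H=F\Sigma F,\qquad h=\frac{v^\top Hv}{\tr H}.
\]
Note that $|\Delta|\le1$, that $v^\top Hv\le1$, and that $0\le h\le1/a$ by
\eqref{eq:lower}.

\begin{lemma}\label{l:update}
If $x^\top Fx>0$ and $w=Fx/\sqrt{x^\top Fx}$, then
\[
\Big|\Delta-\big(h\|w\|^2-(v^\top w)^2\big)\Big|
\le\frac{4|v^\top w|}{a}+\frac{10}{a^2}.
\]
\end{lemma}

\begin{proof}
Let $F=R_V(t)$ and $F'=R_{V\cap x^\perp}(t-\delta)$. By \eqref{eq:schur},
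$R_{V\cap x^\perp}(t)=F-ww^\top$. Its trace is at most $n-k$, so $\delta\ge0$.
Therefore
\[
D:=F'-(F-ww^\top)
\]
is p.s.d. Its trace is $\|w\|^2$, which is at most $1$ because $F^2\preceq F$.
By \eqref{eq:resolvent}, $D=\delta(F-ww^\top)\Sigma F'$, and in particular
$\|D\|\le\delta$. Substituting $F'=F-ww^\top+D$ in the product $F\Sigma F'$ gives
\[
D=\delta(H+N),\qquad N=F\Sigma D-F\Sigma ww^\top-ww^\top\Sigma F'.
\]
Each term of $N$ is the product of a p.s.d.\ matrix of trace at most $1$ and a
matrix of norm at most $1$, so $|\tr N|\le3$. Also
$|v^\top Nv|\le\delta+2|v^\top w|$. From $1\ge\tr D\ge\delta(a-3)$ we get
$\delta\le2/a$. Finally, $v^\top Hv=h\tr H$, so the quantity to be bounded is
\[
|v^\top Dv-h\tr D|=\delta\,|v^\top Nv-h\tr N|
\le\frac2a\Big(\frac2a+2|v^\top w|+\frac3a\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:drift}
Let $x=A^\top z$, where $\E[zz^\top]=I$ and $z$ satisfies \eqref{eq:moment}.
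Then
\[
|\E\Delta|\le23L^3a^{-3/2}
\qquad\text{and}\qquad
\Pr\{x\perp V\}\le8L^3a^{-3/2}.
\]
\end{lemma}

\begin{proof}
The main term in Lemma~\ref{l:update} is $q/s$, where
\[
q=h\|Fx\|^2-(v^\top Fx)^2,\qquad s=x^\top Fx .
\]
Both are quadratic forms in $z$. The matrix of $q$ is the difference of the
p.s.d.\ matrices $hAF^2A^\top$ and $AFvv^\top FA^\top$, which have the same
trace $v^\top Hv\le1$. So it has trace zero and Frobenius norm at most $2$. The
matrix of $s$ is $AFA^\top$. It lies between $0$ and $I$ and has trace
$\tau:=\tr(\Sigma F)\ge a$, so its Frobenius norm is at most $\sqrt\tau$. With
$\xi=|s-\tau|/\tau$, isotropy and \eqref{eq:moment} give
\begin{equation}\label{eq:forms}
\E q=0,\qquad\|q\|_{L^3}\le2L,\qquad\|\xi\|_{L^3}\le L/\sqrt a .
\end{equation}
By Markov's inequality, $\Pr\{\xi>1/2\}\le8L^3a^{-3/2}$. This proves the second
claim, since $x\perp V$ implies $s=0$ and $\xi=1$.

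For the first claim, we check that for every value of $x$,
\[
\Big|\Delta-\frac q\tau\Big|\le
\frac{2|q|\xi}{a}+\frac{6|v^\top Fx|+5}{a^{3/2}}+\mathbf 1\{\xi>1/2\}.
\]
If $\xi\le1/2$, then $s\ge a/2$. In that case $|q/s-q/\tau|=|q|\xi/s$ is at most
the first term, and $|\Delta-q/s|$ is at most the second by
Lemma~\ref{l:update} and $a\ge6$. If $\xi>1/2$, then $|q|/\tau$ is at most the
first term and $|\Delta|$ is at most the third.

Now take expectations. By Cauchy--Schwarz and \eqref{eq:forms},
$\E[|q|\xi]\le2L^2/\sqrt a$ and $\E|v^\top Fx|\le\sqrt{v^\top Hv}\le1$. Hence
\begin{equation}\label{eq:increment}
\E\Big|\Delta-\frac q\tau\Big|\le(4L^2+11+8L^3)\,a^{-3/2}\le23L^3a^{-3/2}.
\end{equation}
The first claim follows because $\E q=0$.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{t:tech}}

Let $x_j=A^\top z_j$ and $V_j=\{x_1,\dots,x_j\}^\perp$, so that $V_0=\R^n$ and
$V_k=\ker(ZA)$. For $j\le k$, the subspace $V_{j-1}$ has dimension greater than
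$n-k$ and is independent of $z_j$. Apply Lemma~\ref{l:drift} to it,
conditionally on $z_1,\dots,z_{j-1}$, and sum over $j$. Since
$F(V_0)=\bar P_\perp$ and the unit vector $v$ is arbitrary,
\[
\|\E[F(V_k)]-\bar P_\perp\|\le23L^3k\,a^{-3/2}.
\]
Unless $x_j\perp V_{j-1}$ for some $j$, we have $\dim V_k=n-k$, and then
$F(V_k)=P_\perp$. The second claim of Lemma~\ref{l:drift} therefore gives
\begin{equation}\label{eq:end}
\E\|F(V_k)-P_\perp\|\le8L^3k\,a^{-3/2}.
\end{equation}
Adding the two bounds proves \eqref{eq:goal}.

It remains to make the bound multiplicative. By \eqref{eq:lower},
$k=\gamma\tr(\Sigma\bar P_\perp)\ge\gamma(r-k)$, so
$I\preceq(1+\gamma)\bar P_\perp\preceq\frac r{r-k}\bar P_\perp$. Thus
\eqref{eq:goal} implies
$-\epsilon\bar P_\perp\preceq\E[P_\perp]-\bar P_\perp\preceq\epsilon\bar P_\perp$
with
\[
\epsilon=31L^3k\,a^{-3/2}\cdot\frac r{r-k}
=\frac{31L^3\rho^3}{(\rho-1)^4}\cdot\frac1{\sqrt r},
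\]
which is the assertion of the theorem. \qed

\begin{remark}
Independence was used only to apply Lemma~\ref{l:drift} conditionally. So the
conclusion also holds for adaptively chosen rows, provided that the conditional
law of each row, given the earlier ones, almost surely has second moment $I$ and
satisfies \eqref{eq:moment} with a fixed $L\ge1$.
\end{remark}

\section{Proof of Corollary~\ref{c:single}}\label{a:single}

Normalize $S$ as in Section~\ref{s:reduction} and keep the notation of
Appendix~\ref{a:proof}. Let $\eta_j$ be the variable $q/\tau$ at step $j$. By
\eqref{eq:forms}, it has conditional mean zero given the earlier rows, and
$\E\eta_j^2\le4L^2/a^2$. The $\eta_j$ are therefore orthogonal, so
$\E|\sum_j\eta_j|\le2L\sqrt k/a$. Summing \eqref{eq:increment} over $j$ and
adding \eqref{eq:end}, we obtain
\[
\E\big|v^\top(P_\perp-\bar P_\perp)v\big|
\le\frac{2L\sqrt k}{a}+\frac{31L^3k}{a^{3/2}}=O(1/\sqrt r).
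\]
As before, the inequality is trivial when $a<6$. Since
$\|v-\hat v\|^2=v^\top P_\perp v$, the corollary follows. \qed

\end{document}
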